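# Relative-Error Low-Rank Approximation from One Round of Volume Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deshpande and Vempala showed that some $4k/\epsilon+2k\log(k+1)$ rows of any real matrix span a rank-$k$ approximation whose squared error is within a factor $1+\epsilon$ of the optimum. We give a short proof of this theorem that needs fewer than $k/\epsilon+k$ rows. The rows are drawn all at once by volume sampling, and the optimal rank-$k$ matrix is projected onto their span. The analysis consists of the Cauchy–Binet formula and an exchange of two indices. A separate argument recovers the accompanying algorithmic theorem, with $2k+4$ passes over the input.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix with singular value decomposition (SVD)
$$A=\sum_j\sigma_ju_jv_j^T,\qquad \sigma_1\ge\sigma_2\ge\dots\ge0 .$$
Among all matrices $B$ of rank at most $k$, the error $\|A-B\|_F^2$ is smallest for $A_k=\sum_{j\le k}\sigma_ju_jv_j^T$. A row of $A_k$ may involve every row of $A$. Frieze, Kannan and Vempala [7] showed that $k/\epsilon$ rows are enough if one accepts an extra error of $\epsilon\|A\|_F^2$. Deshpande et al. [3] obtained relative error with $O(k^2/\epsilon)$ rows, and Deshpande and Vempala improved this as follows.

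**Theorem 1 ([4]).** *For every matrix $A$, integer $k\ge1$ and $\epsilon>0$, there are a set $S$ of at most $4k/\epsilon+2k\log(k+1)$ rows of $A$ and a matrix $\tilde A_k$ of rank at most $k$, with rows in $\mathrm{span}(S)$, such that*
$$\|A-\tilde A_k\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2 .$$

Their proof rests on two theorems of [3]. The volume sampling theorem gives $k$ rows with approximation factor $k+1$. The adaptive sampling theorem, applied inductively over $\log(k+1)$ rounds, lowers the factor to $1+\epsilon$.

Later proofs use heavier tools. Leverage score sampling gives $O(k/\epsilon+k\log k)$ rows by matrix concentration [5, 11]. Boutsidis, Drineas and Magdon-Ismail [2] reach $(2k/\epsilon)(1+o(1))$ rows by spectral sparsification followed by adaptive sampling.

Guruswami and Sinop [8] showed that projecting $A$ onto the span of $k/\epsilon+k-1$ volume-sampled rows gives the factor $1+\epsilon$. This does not prove Theorem 1, because the rank of that projection is the number of sampled rows rather than $k$. Both [2] and [8] point out the difference, and [2, Section 1.5.1] notes that an extension to rank $k$ is not obvious. Does one round of volume sampling suffice for rank $k$ as well?

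### 1.1 Our Results

It does, with the same number of rows. The idea is to project $A_k$ instead of $A$. The rank constraint then holds automatically, and the error splits into one term for each singular vector.

**Theorem 2.** *Let $1\le k\le r\le\mathrm{rank}(A)$. Choose a set $S$ of $r$ rows by volume sampling, and let $\tilde A_k$ be obtained by projecting the rows of $A_k$ onto $\mathrm{span}(S)$. Then*
$$\mathsf E\,\|A-\tilde A_k\|_F^2\le\Big(1+\frac{k}{r-k+1}\Big)\|A-A_k\|_F^2 .$$
*Consequently, Theorem 1 holds for every $A$, $k$ and $\epsilon$ with at most $\lceil k/\epsilon\rceil+k-1$ rows.*

The whole proof is in Sections 2.1 and 3.1. It uses no adaptive sampling, induction or concentration inequality. The volume sampling theorem, from which the original proof starts, follows from the case $r=k$. The leading term $k/\epsilon$ is optimal by [8, Lemma 6.2].

The ingredients are known separately:

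- Approximating each vector $\sigma_jv_j$ inside the sampled span goes back to [7].
- The identity in Lemma 4 appears, in equivalent forms, in work of Rodomanov and Kropotov on coordinate descent [10, Lemma 3.3] and of Belhadji, Bardenet and Chainais on kernel interpolation [1, Section 4.1].
- Lemma 5 is a variant of [8, Lemma 3.1], which is proved there by Schur-concavity and majorization.

The closest argument is that of [1], which combines the identity with the inequality of [8] to obtain a slightly weaker form of (3) below. Our contribution is to see that these facts settle the rank-constrained problem, and to prove each in a few lines. We have not seen Theorem 2 stated before.

For completeness, we also prove the algorithmic companion of Theorem 1. Theorem 2 does not depend on this part.

**Theorem 3.** *Suppose $A$ has $M$ nonzero entries, and let $D=k/\epsilon+k^2$. A randomized algorithm returns, in factored form, a matrix $\tilde A_k$ of rank at most $k$ that satisfies $\|A-\tilde A_k\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$ with probability at least $3/4$. It uses $O(MD+(m+n)D^2)$ time, $O(nD)$ working space and at most $2k+4$ passes over the rows of $A$.*

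Theorem 9 of [4] has the same time and space bounds with $D=k/\epsilon+k^2\log k$, and its algorithm makes $2(k+1)(\log(k+1)+1)$ passes.

**Notation.** Logarithms are to base 2. We extend the right singular vectors to an orthonormal basis $v_1,\dots,v_n$ of $\mathbb R^n$, with $\sigma_j=0$ for $j>\mathrm{rank}(A)$. Put
$$\lambda_j=\sigma_j^2,\qquad \lambda_T=\prod_{j\in T}\lambda_j,\qquad \tau=\|A-A_k\|_F^2=\sum_{l>k}\lambda_l .$$
The submatrix with rows $S$ is $A_S$, and the submatrix with rows $S$ and columns $T$ is $A_{S,T}$. We write $\Pi_S$ for the $n\times n$ orthogonal projection onto $\mathrm{span}(S)$, and $d(x,S)$ for the distance from $x$ to $\mathrm{span}(S)$. The *excess* of $S$ is
$$X(S)=\sum_{j\le k}\lambda_j\,d(v_j,S)^2 .$$

## 2 Sampling Estimates

We bound the excess under two kinds of sampling. The existence theorem needs only the first.

### 2.1 Volume Sampling

Fix $1\le r\le\mathrm{rank}(A)$. *Volume sampling* [3] chooses a set $S$ of $r$ rows with probability proportional to $\det(A_SA_S^T)$. In this subsection, $S$ and $T$ range over the $r$-element subsets of $\{1,\dots,m\}$ and $\{1,\dots,n\}$, respectively.

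We use the Cauchy–Binet formula in this form: if $B$ has $r$ rows, then $\det(BB^T)$ is the sum of the squares of the $r\times r$ minors of $B$.

**Lemma 4.** *Under volume sampling, for every $j$,*
$$\mathsf E\,d(v_j,S)^2=\frac{\sum_{T\not\ni j}\lambda_T}{\sum_T\lambda_T}.$$

*Proof.* An orthogonal change of coordinates in $\mathbb R^n$ preserves Gram matrices and distances. So we may assume that $v_1,\dots,v_n$ is the standard basis. The columns of $A$ are then orthogonal, with squared lengths $\lambda_1,\dots,\lambda_n$. Cauchy–Binet, applied to the columns in $T$, gives $\sum_S\det(A_{S,T})^2=\lambda_T$. Applied to the rows in $S$, it then gives
$$\sum_S\det(A_SA_S^T)=\sum_S\sum_T\det(A_{S,T})^2=\sum_T\lambda_T. \tag{1}$$

Now fix $S$, let $G=A_SA_S^T$, and let $b$ be the $j$-th column of $A_S$. If $G$ is invertible, then $\Pi_S=A_S^TG^{-1}A_S$, and so
$$\det(G)\,d(v_j,S)^2=\det(G)\,(1-b^TG^{-1}b)=\det(G-bb^T)=\sum_{T\not\ni j}\det(A_{S,T})^2. \tag{2}$$
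The middle step is the determinant formula for a rank-one update. The last step is Cauchy–Binet for $A_S$ with column $j$ deleted. If $G$ is singular, both ends of (2) are zero.

Summing (2) over $S$ gives $\sum_{T\not\ni j}\lambda_T$. Divide by (1). $\square$

The numerator is bounded by exchanging $j$ with an index beyond $k$.

**Lemma 5.** *If $j\le k\le r$, then*
$$(r-k+1)\,\lambda_j\sum_{T\not\ni j}\lambda_T\le\tau\sum_T\lambda_T .$$

*Proof.* A set $T$ that misses $j$ has at most $k-1$ elements in $\{1,\dots,k\}$, so it has at least $r-k+1$ elements $l>k$. The left side is therefore at most
$$\sum_{l>k}\ \sum_{T:\ l\in T,\ j\notin T}\lambda_j\lambda_T\;=\;\sum_{l>k}\ \sum_{T':\ j\in T',\ l\notin T'}\lambda_l\lambda_{T'}\;\le\;\tau\sum_{T'}\lambda_{T'},$$
where $T'$ is $T$ with $l$ replaced by $j$. $\square$

### 2.2 Adaptive Sampling

This subsection is used only for the algorithm. Let $R(S)=\|A-A\Pi_S\|_F^2$, and let $A^{(i)}$ be the $i$-th row of $A$. An *adaptive round of size $s$* adds $s$ independently drawn rows to $S$, where row $i$ has probability $p_i=d(A^{(i)},S)^2/R(S)$. If $R(S)=0$, the round does nothing.

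The first estimate is the variance computation of [3, 7].

**Lemma 6.** *If a round of size $s$ turns $S$ into $S'$, then $\mathsf E\,X(S')\le kR(S)/s$.*

*Proof.* If $R(S)=0$, then $S$ spans the row space and $X(S')=0$. Otherwise let $F=A-A\Pi_S$, and fix $j\le k$ with $\sigma_j>0$. To a draw of row $i$ associate the vector $y=(u_j)_iF^{(i)}/p_i$. Then
$$\mathsf E\,y=u_j^TF=\sigma_jv_j^T-\sigma_jv_j^T\Pi_S,\qquad \mathsf E\,\|y\|^2\le R(S).$$
Let $\bar y$ be the average over the $s$ draws. The vector $\bar y+\sigma_jv_j^T\Pi_S$ lies in $\mathrm{span}(S')$, so $\lambda_jd(v_j,S')^2\le\|\bar y-\mathsf E\,y\|^2$. By independence, the right side has expectation at most $R(S)/s$. Sum over $j$. $\square$

The second estimate compares adaptive sampling with volumes, as in [4, Proposition 7], but over $2k$ rounds. Runs of more than $k$ rounds are analyzed in recent work on randomly pivoted Cholesky [6, 9], and the bound $\tau^k/k!$ below also occurs in [9]. We claim no novelty for this step.

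**Proposition 7.** *If $S$ is obtained from the empty set by $2k$ rounds of size one, then $\mathsf E\,R(S)\le2k\tau$.*

*Proof.* Each round enlarges the span until it equals the row space. So $R(S)=0$ if $\mathrm{rank}(A)\le2k$, and we may assume that the rank is larger.

Let $R_t$ be the value of $R$ after $t$ rounds, and let $\tau_t=\sum_{l>t}\lambda_l$. A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. Hence a given ordering of a linearly independent set $S$ of $2k$ rows is drawn with probability $\det(A_SA_S^T)/(R_0\cdots R_{2k-1})$, where the $R_t$ are evaluated along that ordering. By (1),
$$\mathsf E\,[R_0\cdots R_{2k-1}]=(2k)!\sum_{|T|=2k}\lambda_T\le(2k)!\;\tau_0\cdots\tau_{k-1}\,\frac{\tau^k}{k!}.$$
For the inequality, list $T$ in increasing order. For $t\le k$, its $t$-th element is at least $t$, which gives the factor $\tau_{t-1}$. Its last $k$ elements form a $k$-subset $U$ of $\{k+1,\dots,n\}$, and expanding $\tau^k$ shows that $k!\sum_U\lambda_U\le\tau^k$.

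For $t<k$ we have $R_t\ge\tau_t>0$, since $R_t$ is the error of an approximation of rank at most $t$. Each of the other $k$ factors is at least $R(S)$. Thus $\mathsf E\,[R(S)^k]\le(2k)!\,\tau^k/k!\le(2k\tau)^k$, and Jensen's inequality finishes the proof. $\square$

## 3 Rank-$k$ approximation with relative error

### 3.1 Existence

*Proof of Theorems 1 and 2.* For any set $S$, the matrix $\tilde A_k=A_k\Pi_S$ has rank at most $k$, and its rows lie in $\mathrm{span}(S)$. Moreover,
$$A-A_k\Pi_S=\sum_{j\le k}\sigma_ju_j(v_j-\Pi_Sv_j)^T+\sum_{l>k}\sigma_lu_lv_l^T .$$
Under volume sampling, Lemmas 4 and 5 give, for each $j\le k$,
$$\lambda_j\,\mathsf E\,d(v_j,S)^2\le\frac{\tau}{r-k+1}. \tag{3}$$
Since the left singular vectors are orthonormal, the expansion above gives, for every $S$,
$$\|A-A_k\Pi_S\|_F^2=\sum_{j\le k}\lambda_j\,d(v_j,S)^2+\tau=X(S)+\tau. \tag{4}$$
Taking expectations in (4) and using (3) proves the inequality of Theorem 2.

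Given $\epsilon>0$, let $r=\lceil k/\epsilon\rceil+k-1$. If $\mathrm{rank}(A)<r$, let $S$ be a basis of the row space chosen among the rows, and take $\tilde A_k=A_k$. Otherwise some set of $r$ rows has error at most the expectation, which is at most $(1+\epsilon)\tau$. In both cases
$$|S|\le r<k/\epsilon+k\le4k/\epsilon+2k\log(k+1).\qquad\square$$

### 3.2 A pass-efficient algorithm

The algorithm is that of [4] with a shorter schedule of rounds. As in [4], arithmetic has unit cost, and the SVD of a $q\times q$ matrix costs $O(q^3)$.

**Rank-$k$ Approximation in $2k+4$ Passes**

Input: $A\in\mathbb R^{m\times n}$, an integer $1\le k\le\min(m,n)$, and $\epsilon>0$.
Output: the factors $AH$ and $H$ of $\tilde A_k=AHH^T$.

1. Starting from $S=\emptyset$, run $2k$ adaptive rounds of size one.
2. Run one round of size $2k^2$.
3. Run one round of size $\lceil8k/\epsilon\rceil$.
4. Let the columns of $Q$ be an orthonormal basis of $\mathrm{span}(S)$. Let the columns of $W$ be the top $k$ orthonormal eigenvectors of $(AQ)^T(AQ)$, or all of them if there are fewer than $k$.
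5. Output $H=QW$ and $AH$.

*Proof of Theorem 3.* After Step 1, Proposition 7 gives $\mathsf E\,R(S)\le2k\tau$. After Step 2, Lemma 6 gives $\mathsf E\,X(S)\le\tau$. Since $A\Pi_S$ is the closest matrix to $A$ with rows in $\mathrm{span}(S)$, (4) shows that $R(S)\le X(S)+\tau$, and so $\mathsf E\,R(S)\le2\tau$. After Step 3, Lemma 6 gives $\mathsf E\,X(S)\le\epsilon\tau/4$. By Markov's inequality, $X(S)\le\epsilon\tau$ with probability at least $3/4$.

A matrix of rank at most $k$ with rows in $\mathrm{span}(S)$ has the form $YQ^T$ with $\mathrm{rank}(Y)\le k$. Its error is $R(S)+\|AQ-Y\|_F^2$, which is smallest for $Y=AQWW^T$. The output is therefore at least as good as $A_k\Pi_S$, and (4) gives the error bound.

It remains to count the cost. We draw $O(D)$ rows in all. Maintaining $Q$ by Gram–Schmidt takes $O(nD^2)$ time and $O(nD)$ space.

A round of size $s$ takes one pass, by reservoir sampling. Keep $s$ slots. On reading row $i$, compute $w_i=\|A^{(i)}\|^2-\|A^{(i)}Q\|^2$. If $w_i>0$, overwrite each slot with this row, stored sparsely, independently with probability $w_i/(w_1+\dots+w_i)$. Each slot ends up holding row $i$ with probability $p_i$. When $Q$ has $q$ columns, the pass costs $O((M+m)(q+s))$. So the passes of Step 1 cost $O((M+m)k^2)$ in total, and those of Steps 2 and 3 cost $O((M+m)D)$.

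Step 4 accumulates $(AQ)^T(AQ)$ in one pass and $O(MD+mD^2)$ time. This matrix has order $q=O(D)$ with $q\le n$, so it fits in $O(nD)$ space and is diagonalized in $O(nD^2)$ time. Step 5 forms $H$ in $O(nDk)$ time and writes out $AH$ row by row, in one more pass and $O((M+m)k)$ time. The total is at most $2k+4$ passes. $\square$

## 4 Discussion

The term $k\log(k+1)$ in Theorem 1 pays for starting from a factor $k+1$ and halving it repeatedly. Estimate (3) removes the need for this, because it controls each of the top $k$ singular directions directly, however large its singular value is.

For $\epsilon\le1$, the worst-case number of rows now lies between $k/\epsilon$ and $k/\epsilon+k-1$, up to rounding. What is its exact value? Can a set as small as the one in Theorem 2 be found within the time and pass bounds of Theorem 3?
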